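# Doubly Exponential Peak-Cost Curves for Fractional Temporally Repeated Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional Minimum-Peak-Cost Temporally Repeated Flow problem (MPC-TRF) has two known polynomial cases: the time horizon $T$ is at least twice the length $L$ of a longest path, or the network is series-parallel with uniform costs. The known exact model for general instances is a linear programme of exponential size. We show that exponential size is unavoidable, even close to both cases at once. We construct series-parallel networks with $m$ arcs, all but 18 of equal cost, and with $T/L$ arbitrarily close to 2, in which the optimal peak cost as a function of the demand has $2^{2^{\Omega(m)}}$ linear pieces. Every linear, mixed-binary linear or quadratic model that is exact for all rational demands therefore has size $2^{\Omega(m)}$. No complexity assumption is needed. We complement this with linear models of size $O(m)$ for uniform costs on arbitrary networks, and of size polynomial in $m$ and $\max\{0,2L-T\}$ for acyclic networks.

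## Keywords

Flows over time, Temporally repeated flows, Parametric linear programming, Formulation size

## 1 Introduction

A temporally repeated flow feeds each of its paths at a constant rate for as long as the time horizon permits. Its peak cost is the largest cost-weighted amount of flow in transit at any moment. This objective describes, for instance, the number of vehicles that a transport plan ties up.

A planner who sizes a fleet wants to know how the optimal peak cost grows with the demand. We call this function the *peak-cost curve*. It is convex and piecewise linear. Any exact model with the demand as a parameter has to reproduce it, so a complicated curve rules out a small model. We use this observation to determine how far the known tractable cases can be extended.

**Related work.** Anapolska et al. [1] introduce the peak cost objective and prove that the integral problem is strongly $\mathcal{NP}$-hard. Anapolska, Büsing and Schieren [2] study fractional rates and arbitrary demands. Building on [1], they solve the problem in polynomial time if $T\ge 2L$, and on series-parallel networks with unit costs. For unit costs on other networks, their pricing approach runs into a constrained shortest path problem. For general instances they give a path-based linear programme (LP) with exponentially many rows and columns, which they solve by row generation. Neither paper settles whether a compact model exists.

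Parametric LPs [11] and parametric or bicriteria static flows [4, 13] can have exponentially many breakpoints. They cannot have more, because they have only exponentially many bases. Exponentially complex solutions are also known for flows over time with time-dependent capacities [3]. We are not aware of an earlier doubly exponential bound on the number of breakpoints of a flow problem.

Our proof uses several known ideas. Costly arcs are placed so that time points act as constraints, as in [1]. Chains of optional delays are a standard device [3, 10]. Trevisan and Xhafa [14] enforce equations in a packing LP through its objective. The recursion in Section 3.1 is a homogeneous form of Yarotsky's sawtooth approximation of the parabola [15]. Formulation size has been bounded by counting faces in [7] and by quantifier elimination in [8]. The new step is to run exponentially many rounds of the recursion on a constant number of arcs, within a short time window after $T/2$.

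**Our contribution.** Let $\Delta:=\max\{0,2L-T\}$ be the amount by which the horizon falls short of $2L$. After fixing notation in Section 2, we construct in Section 3 series-parallel networks with $m=O(\log\Delta)$ arcs whose curve has $2^{\Omega(\Delta)}$ pieces. All but 18 arcs have the same cost, and both $2L/T$ and the ratio of the two cost values can be arbitrarily close to 1. Every linear or mixed-binary linear model that is exact for all rational demands then has size $\Omega(\Delta)=2^{\Omega(m)}$. For suitable horizons and integer demands, the optimal value alone takes $2^{\Omega(m)}$ bits to write as a fraction.

Section 4 shows that these bounds are close to best possible. No curve has more than $2^{O(m(m+\Delta))}$ pieces, and acyclic networks have a linear model of size $O(m(\Delta+1)^2)$. With cycles, the problem is strongly $\mathcal{NP}$-hard already for $\Delta\le1$. For exactly uniform costs, a linear model of size $O(m)$ exists on every network, although this case contains two-commodity flow.

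## 2 Notation and definitions

We use the setting of [2]. A network is a digraph $G=(V,A)$ with $m$ arcs, a source $s$, a sink $t$, capacities $u_a\in\mathbb N$, transit times $\tau_a\in\mathbb N_0$ and costs $c_a\in\mathbb N_0$. The length $\tau_p$ of a path is the sum of its transit times, and $L$ is the largest length of a simple $s$-$t$ path. We write $x^+:=\max\{x,0\}$, and $\|\cdot\|$ is the $\ell_1$-norm.

For a horizon $T\in\mathbb N$, let $\sigma_p:=T-\tau_p$, and let $\mathcal P$ be the set of simple $s$-$t$ paths with $\sigma_p>0$. A *temporally repeated flow* $f$ is given by rates $y_p\ge0$ for $p\in\mathcal P$ with $\sum_{p\ni a}y_p\le u_a$ for all $a$. Path $p$ is fed during $[0,\sigma_p)$, so the value of $f$ is $|f|=\sum_p\sigma_py_p$.

The *position* $\alpha_{p,a}$ of an arc $a\in p$ is the distance along $p$ from $s$ to the tail of $a$. Let $\omega(\tau,\alpha,\sigma;\theta)$ be the length of $[\theta-\tau,\theta]\cap[\alpha,\alpha+\sigma]$. The cost of $f$ at time $\theta$ and its peak cost are
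$$c(f,\theta)=\sum_{p\in\mathcal P}y_p\sum_{a\in p}c_a\,\omega(\tau_a,\alpha_{p,a},\sigma_p;\theta),\qquad c^{\max}(f)=\max_\theta c(f,\theta).$$
The cost vanishes outside $(0,T)$. The definition of $\omega$ gives
$$\omega(\tau,\alpha,\sigma;\theta)\le\min\{\tau,(\theta-\alpha)^+\},\quad\text{with equality if }\theta\le\alpha+\sigma,\tag{1}$$
$$\omega(\tau,\alpha,\sigma;\theta)\le\min\{\tau,(\alpha+\sigma+\tau-\theta)^+\},\quad\text{with equality if }\theta\ge\alpha+\tau,\tag{2}$$
$$\sum_{a\in p}\omega(\tau_a,\alpha_{p,a},\sigma_p;\theta)=\omega(\tau_p,0,\sigma_p;\theta).\tag{3}$$

**Definition 2.1 (Peak-cost curve).** Fix a network and a horizon, and let $D^{\max}$ be the largest value of a temporally repeated flow. The *peak-cost curve* is
$$\mathrm{OPT}(D):=\min\{c^{\max}(f): |f|\ge D\},\qquad D\in[0,D^{\max}].$$
MPC-TRF asks for a minimiser for a given integer $D$.

As a function of $\theta$, each term $\omega$ is piecewise linear with at most four breakpoints, all integral. Hence there is a set $\Theta$ of at most $4m2^m$ times that contains a peak time of every flow. The *path LP* of [2] minimises $z$ subject to the capacity constraints, $|f|\ge D$, and $c(f,\theta)\le z$ for $\theta\in\Theta$. Its optimum is $\mathrm{OPT}(D)$, so the curve is convex and piecewise linear. A *piece* is a maximal line segment of its graph.

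**Definition 2.2 (Exact model).** An *exact model* for a fixed network and horizon is a system of constraints in $D$, $z$ and auxiliary variables with the following property. For every rational $D\in[0,D^{\max}]$, the smallest $z$ for which the system is solvable is $\mathrm{OPT}(D)$.

The model may have arbitrary real coefficients and need not be efficiently constructible. Consider any LP in which, as in the path LP, the capacities and the demand enter only through a right-hand side that is linear in them. If it is correct for all integer capacities and demands, then it is an exact model, because both its optimum and the true optimum scale linearly with these data.

## 3 Complexity of the peak-cost curve

**Theorem 3.1.** *Let $n\ge2$, $N:=2^n$ and $\gamma\in\mathbb N_0$, and let $T\ge400(N+1)$ be even. There is a series-parallel network with $6n+40$ arcs, capacities at most $6$ and $\Delta\le300(N+1)$, in which 18 arcs have cost $\gamma+1$ and all others have cost $\gamma$, such that:*

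*(a) the peak-cost curve has at least $2^{N-2}$ pieces;*

*(b) if $T\equiv10\pmod{20}$, then for some integer demand $D$ the denominator of $\mathrm{OPT}(D)$ in lowest terms is at least $2^{N-4}$.*

The bound on $\Delta$ does not depend on $T$. A large $T$ therefore brings $T/L$ arbitrarily close to 2, and a large $\gamma$ makes the costs arbitrarily close to uniform.

The network has two kinds of paths. Shortly after time $T/2$, the expensive arcs fill on one kind and drain on the other. In an optimal flow the two effects cancel, which ties the path rates together by exponentially many equations. These equations carry out the following recursion.

### 3.1 A recursion that doubles the number of pieces

For $j\in\mathbb N_0$, let $q_j\colon[0,1]\to\mathbb R$ be the piecewise linear interpolant of $x(1-x)$ at the multiples of $2^{-j}$. For $a,b\ge0$ define
$$\varphi_j(a,b):=(a+b)\,q_j\Big(\frac a{a+b}\Big),\qquad\varphi_j(0,0):=0.$$
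In particular, $\varphi_0=0$. The concave function $q_j$ is the minimum of the lines through its segments. Hence
$$\varphi_j(a,b)=\min_{x,x'}\big((1-x)(1-x')\,a+xx'\,b\big),\tag{4}$$
where $x<x'$ range over consecutive multiples of $2^{-j}$ in $[0,1]$. The minimum is attained when $x\le a/(a+b)\le x'$. By (4), $\varphi_j$ is non-decreasing in both arguments and 1-Lipschitz in the $\ell_1$-norm.

**Lemma 3.2.** *For $a,b\ge0$ and $0\le r\le\frac12\min\{a,b\}$,*
$$r+\varphi_j\Big(r,\frac{a+b}4-r\Big)\le\varphi_{j+1}(a,b),$$
*with equality for $r=\frac12\min\{a,b\}$.*

*Proof.* By homogeneity and symmetry, assume $a+b=1$ and $a\le\frac12$. The left-hand side equals $\frac14(\zeta+q_j(\zeta))$ with $\zeta=4r\in[0,2a]$. The function $\zeta+q_j(\zeta)$ interpolates $2\zeta-\zeta^2$ and is thus non-decreasing on $[0,1]$. So the maximum is $\frac14(2a+q_j(2a))$, attained at $r=a/2$. This function of $a$ equals $a(1-a)$ at the multiples of $2^{-j-1}$ and is linear between them. It is therefore $q_{j+1}(a)$. □

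### 3.2 The network

Set
$$R:=2N+2,\qquad Z:=25R,\qquad H:=T/2,\qquad\theta_k:=H+25k\quad(k=0,\dots,R).$$
The assumption on $T$ says that $H\ge4Z$. For $\rho=0,\dots,R-1$, *slot* $\rho$ is the interval $[\theta_\rho,\theta_{\rho+1}]$, and $e_\rho\in\mathbb R^R$ is the corresponding unit vector.

We first specify the $s$-$t$ paths and then give a small graph that has exactly these paths. The paths are grouped into *stages* $-1,0,\dots,N$. Each path $p$ has a *profile* $w^p\in\mathbb N_0^R$ with entries summing to 5, and a *bonus* $\beta_p\in\{0,1\}$.

| Stage | Profile | Bonus |
|---|---|---|
| $-1$ (two paths) | $5e_0$ and $5e_1$ | 0 |
| $i\in\{0,\dots,N-1\}$, type 1 | $4e_{2i}+e_{2i+3}$ | 0 |
| $i\in\{0,\dots,N-1\}$, type 2 | $4e_{2i+1}+e_{2i+3}$ | 0 |
| $i\in\{0,\dots,N-1\}$, type 3 | $2e_{2i}+2e_{2i+1}+e_{2i+2}$ | 1 |
| $N$ (two paths) | $5e_{2N}$ and $5e_{2N+1}$ | 0 |

Paths of odd stages are *rising*, and paths of even stages are *falling*. With $M_p:=5\sum_\rho\rho\,w^p_\rho$, we prescribe the length $\tau_p=T-\sigma_p$ by
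$$\sigma_p:=\begin{cases}H-2Z-M_p+\beta_p,&p\text{ rising},\\ H-2Z+M_p+\beta_p,&p\text{ falling}.\end{cases}\tag{5}$$
Since $0\le M_p\le Z-25$, we have
$$Z\le\sigma_p\le H-Z\qquad\text{and}\qquad H+Z\le\tau_p\le H+3Z.\tag{6}$$

For each $\rho$ with $w^p_\rho>0$, path $p$ contains a *marked* arc with transit time $w^p_\rho$ and position
$$\theta_\rho+5\quad\text{if $p$ is rising},\qquad\theta_\rho-\sigma_p\quad\text{if $p$ is falling}.\tag{7}$$
By (6), the marked arcs occupy disjoint intervals inside $(0,\tau_p)$. Filling each gap with one unmarked arc gives the *template* of $p$.

A *delay chain* is a series composition of $n-1$ switches. Switch $j\in\{0,\dots,n-2\}$ consists of an arc of transit time 0 in parallel with a two-arc path of length $100\cdot2^j$. For each $\ell\in\{0,\dots,N/2-1\}$, exactly one route through the chain has length $100\ell$.

The graph $G$ is the parallel composition of:

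- a delay chain followed by the three templates of stage 1 in parallel;
- the three templates of stage $N-2$ in parallel, followed by a delay chain;
- the four templates of stages $-1$ and $N$.

Moving a profile by $2\ell$ stages moves it by $4\ell$ slots, which changes both $M_p$ and the times $\theta_\rho$ by $100\ell$. Hence a delay of $100\ell$ before a template of stage 1 gives a path that satisfies (5) and (7) for stage $1+2\ell$. A delay of $100\ell$ after a template of stage $N-2$ lowers $\sigma_p$ by $100\ell$ and keeps all positions. This gives a path that satisfies (5) and (7) for stage $N-2-2\ell$. So the $s$-$t$ paths of $G$ are exactly those in the table.

Marked arcs have cost $\gamma+1$ and all other arcs have cost $\gamma$. The template with profile $5e_0$ has capacity 1, and all other arcs have capacity 6.

The graph is series-parallel and has $6(n-1)+2(5+5+7)+4\cdot3=6n+40$ arcs, of which $2\cdot7+4=18$ are marked. By (6), $\Delta\le6Z=300(N+1)$.

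### 3.3 Peak cost and flow value

For a temporally repeated flow $f$ in this network, define
$$\mu:=\sum_{p\text{ rising}}y_pw^p,\qquad\nu:=\sum_{p\text{ falling}}y_pw^p,\qquad g_k:=\sum_{\rho<k}\mu_\rho+\sum_{\rho\ge k}\nu_\rho\quad(k=0,\dots,R).$$

**Lemma 3.3.** *Every temporally repeated flow in the network satisfies $c^{\max}(f)=\gamma|f|+\max_kg_k$.*

*Proof.* Split the costs into $\gamma$ on every arc and 1 on every marked arc. By (3), the first part contributes at most $\gamma|f|$ at any time. For $\theta\in[\theta_0,\theta_R]$ it contributes exactly $\gamma|f|$, since $\sigma_p\le\theta\le\tau_p$ by (6).

For the second part, apply (1) to rising paths and (2) to falling paths. This gives the upper bound
$$g(\theta):=\sum_{p\text{ rising}}y_p\sum_\rho\min\{w^p_\rho,(\theta-\theta_\rho-5)^+\}+\sum_{p\text{ falling}}y_p\sum_\rho\min\{w^p_\rho,(\theta_\rho+w^p_\rho-\theta)^+\}.$$
The bound is exact on $[\theta_0,\theta_R]$. Indeed, $\sigma_p\ge Z$ implies $\theta_\rho+5+\sigma_p\ge\theta_R$ and $\theta_\rho-\sigma_p+w^p_\rho\le\theta_0$, which give the equality conditions in (1) and (2).

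The function $g$ is constant before $\theta_0$ and after $\theta_R$. In each slot it is non-increasing for the first five time units and non-decreasing afterwards. Its maximum is thus attained at some $\theta_k$, and $g(\theta_k)=g_k$. □

Now put
$$h:=\frac{H-2Z}5\ge10R,\qquad\kappa:=\sum_{i=0}^N4^{-i},\qquad F(\xi):=2h\kappa\xi+\varphi_N(5,\xi-5).$$

**Lemma 3.4.** *For $\xi\in[10,20]$, the largest value of a temporally repeated flow with $\max_kg_k\le\kappa\xi$ is $F(\xi)$.*

*Proof.* Consider such a flow. Define its slacks $\delta_k:=\kappa\xi-g_k\ge0$, their sum $S$, and its total bonus $B:=\sum_p\beta_py_p$. Then
$$\mu_\rho-\nu_\rho=\delta_\rho-\delta_{\rho+1},\qquad\|\mu\|=\kappa\xi-\delta_R,\qquad\|\nu\|=\kappa\xi-\delta_0.\tag{8}$$

*Step 1: slack reduces the value.* Every profile sums to 5, so $\sum_py_p=(\|\mu\|+\|\nu\|)/5$. By (5) and (8),
$$\begin{aligned}|f|&=h(2\kappa\xi-\delta_0-\delta_R)+5\sum_{\rho=0}^{R-1}\rho(\delta_{\rho+1}-\delta_\rho)+B\\&=2h\kappa\xi-h\delta_0-5\sum_{k=1}^{R-1}\delta_k-\big(h-5(R-1)\big)\delta_R+B.\end{aligned}$$
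As $h\ge10R$, we obtain
$$|f|\le2h\kappa\xi-5S+B,\qquad\text{with equality if }S=0.\tag{9}$$

*Step 2: the stages follow the recursion.* For $i=0,\dots,N$, only stages $i-1$ and $i$ contribute to slots $2i$ and $2i+1$. Let $X_i\in\mathbb R^2_{\ge0}$ be the contribution of stage $i-1$ to these two coordinates of $\mu+\nu$, and let $Y_i$ be that of stage $i$. One of the two stages is rising and the other is falling. With $\varepsilon_i:=\|X_i-Y_i\|$, equation (8) therefore gives
$$E:=\sum_{i=0}^N\varepsilon_i=\|\mu-\nu\|\le2S.$$

Let the three paths of a stage $i\in\{0,\dots,N-1\}$ have rates $y_1$, $y_2$ and $r_i$. Then
$$Y_i=(4y_1+2r_i,\;4y_2+2r_i),\qquad X_{i+1}=(r_i,\;y_1+y_2).\tag{10}$$
Thus $r_i$ is at most half of either coordinate of $Y_i$, and $X_{i+1}=(r_i,\|Y_i\|/4-r_i)$. Lemma 3.2 and the Lipschitz property yield
$$r_i+\varphi_{N-i-1}(X_{i+1})\le\varphi_{N-i}(Y_i)\le\varphi_{N-i}(X_i)+\varepsilon_i.$$
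Summing over $i$, and using $B=\sum_ir_i$ and $\varphi_0=0$, we get
$$B\le\varphi_N(X_0)+E.\tag{11}$$

*Step 3: the peak bounds $X_0$.* By (10), $\|X_{i+1}\|\ge(\|X_i\|-\varepsilon_i)/4$. Induction gives
$$\|X_i\|-\varepsilon_i\ge4^{-i}\|X_0\|-\sum_{j\le i}4^{j-i}\varepsilon_j.$$
The sum $\mu_{2i}+\mu_{2i+1}$ equals $\|X_i\|$ or $\|Y_i\|$, so it is at least $\|X_i\|-\varepsilon_i$. Summing over $i=0,\dots,N$ gives $\kappa\xi\ge\|\mu\|\ge\kappa\|X_0\|-\frac43E$. Since $\kappa\ge1$, it follows that $\|X_0\|\le\xi+\frac43E$.

Write $X_0=(a,b)$. The template of capacity 1 forces $a\le5\le\xi/2$, and $q_N$ is non-decreasing on $[0,\frac12]$. Hence
$$\varphi_N(a,b)\le\varphi_N(a,\xi-a)+\tfrac43E\le\varphi_N(5,\xi-5)+\tfrac43E.$$
Together with (9), (11) and $E\le2S$, this proves
$$|f|\le F(\xi)-5S+\tfrac73E\le F(\xi).$$

*Step 4: the bound is attained.* Choose the rates of stage $-1$ so that $X_0=(5,\xi-5)$. For $i=0,\dots,N-1$, given $X_i=(a,b)$, set
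$$r_i:=\tfrac12\min\{a,b\},\qquad y_1:=(a-2r_i)/4,\qquad y_2:=(b-2r_i)/4.$$
Then $Y_i=X_i$. Finally, choose the rates of stage $N$ so that $Y_N=X_N$.

We have $\|X_i\|=4^{-i}\xi$. The paths of stage $-1$ have rates 1 and at most 3, and those of stage $N$ have rates below 1. Each of the two branches with a delay chain carries a total rate of at most $\frac\xi4\cdot\frac{16}{15}<6$. So the flow is feasible.

Moreover $\mu=\nu$, so $g_k=\sum_i\|X_i\|=\kappa\xi$ for every $k$, and $S=E=0$. Equality holds in (9), and by Lemma 3.2 also in (11). Thus $|f|=F(\xi)$. □

*Proof of Theorem 3.1.* The function $F$ is continuous and strictly increasing. Let $\xi\in(10,20]$. A flow of value at least $F(\xi)$ has $\max_kg_k\ge\kappa\xi$, since otherwise Lemma 3.4 would apply with a smaller $\xi$. Lemma 3.3 and the flow of Step 4 now give
$$\mathrm{OPT}(F(\xi))=\gamma F(\xi)+\kappa\xi.\tag{12}$$

(a) As $\xi$ runs from 10 to 20, the ratio $5/\xi$ passes through all $2^{N-2}$ intervals $[x,x']\subseteq[\frac14,\frac12]$ between consecutive multiples of $2^{-N}$. By (4), the slope of $F$ on the corresponding range is $2h\kappa+xx'$. By (12), the slope of the curve there is $\gamma+\kappa/(2h\kappa+xx')$. These slopes are pairwise distinct.

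(b) If $T\equiv10\pmod{20}$, then $h=T/10-10R$ is an odd integer. Let $D:=40h+5$. Since $\frac54\le\kappa\le\frac43$, we have
$$F(10)\le\tfrac{80}3h+\tfrac52<D<50h\le F(20).$$
So $D=F(\xi)$ for some $\xi\in(10,20)$. By (12), the number $C:=\kappa\xi\in[10,\frac{80}3]$ is rational and has the same denominator $Q$ as $\mathrm{OPT}(D)$. We show that $C$ nearly solves a quadratic equation with no rational root.

The interpolation error satisfies $0\le x(1-x)-q_N(x)\le4^{-N-1}$, and $\kappa=\frac43-\frac134^{-N}$. Hence
$$\varphi_N(5,\xi-5)=5-\frac{25\kappa}C-\eta_1=5-\frac{100}{3C}+\eta_2-\eta_1$$
with $\eta_1,\eta_2\in[0,5\cdot4^{-N}]$. Substitute this into $40h+5=2hC+\varphi_N(5,\xi-5)$ and multiply by $3C/2\le40$. The result is
$$\big|\,3h(C-10)^2-50(6h+1)\,\big|\le200\cdot4^{-N}.$$
The left-hand side is nonzero: the first term is zero or has even 2-adic valuation, whereas the second has valuation 1. It is therefore at least $Q^{-2}$. This gives $Q\ge2^N/\sqrt{200}\ge2^{N-4}$. □

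### 3.4 The size of exact models

We use the following case of Renegar's quantifier elimination theorem [12]. Let a subset of $\mathbb R^{2+k}$, $k\ge1$, be defined by a Boolean combination of $r$ polynomial equations and inequalities of degree at most $d$, where $d\ge2$. Then its projection to $\mathbb R^2$ is defined by a Boolean combination of sign conditions on $(rd)^{O(k)}$ polynomials of degree $(rd)^{O(k)}$.

**Theorem 3.5.** *Consider an exact model for a network and horizon from Theorem 3.1.*

*(a) If it consists of $r$ linear inequalities and any number of linear equations, in $b$ binary and any number of continuous variables, then $r+b\ge2^n-2$.*

*(b) If it consists of $r$ polynomial constraints of degree at most $d$, where $d\ge2$, with $k\ge1$ real auxiliary variables, then $k\log(rd)=\Omega(2^n)$.*

*Proof.* Let $W\subseteq\mathbb R^2$ be the projection of the feasible set to $(D,z)$. For every rational $D\in[0,D^{\max}]$, the set $W$ contains $(D,\mathrm{OPT}(D))$ and no point vertically below it. Distinct pieces lie on distinct lines, because the curve is convex.

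(a) Fixing the binary variables shows that $W$ is a union of at most $2^b$ polyhedra. Each is the projection of a polyhedron with $r$ inequalities. Distinct faces have distinct faces as preimages, so each of these projections has at most $2^r$ non-empty faces.

Every piece contains infinitely many points of $W$. One of the polyhedra therefore contains two points of the piece. This polyhedron has no point strictly below the line of the piece, since by convexity it would then contain a point below the curve with rational $D$. So the line meets it in a one-dimensional face. Counting these faces gives $2^{N-2}\le2^{r+b}$.

(b) Let $\Pi$ be the product of the nonzero polynomials in the quantifier-free description of $W$. Its degree is $(rd)^{O(k)}$, and it vanishes on the boundary of $W$. Hence $\Pi$ vanishes at infinitely many points of each piece and is divisible by the equation of its line. Thus $2^{N-2}\le\deg\Pi$. □

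With $d=2$, part (b) gives size $2^{\Omega(m)}$ for quadratic models, convex or not. This includes models that combine binary variables ($x^2=x$), complementarity conditions and semidefinite constraints ($X=VV^{\top}$).

## 4 Limits of the efficiently solvable cases

The networks of Theorem 3.1 have an exponentially large $\Delta$ and two different costs. We now show that both features are necessary for such examples.

### 4.1 Nearly long time horizon

**Lemma 4.1.** *In every network, every temporally repeated flow attains its peak cost at a time in $\{L-\Delta,\dots,L\}$. The peak-cost curve has at most $2^{O(m(m+\Delta))}$ pieces, and at most $2^{2^{O(m)}}$ pieces.*

*Proof.* For $a\in p\in\mathcal P$ we have $\alpha_{p,a}+\sigma_p\ge T-L\ge L-\Delta$ and $\alpha_{p,a}+\tau_a\le L$. By (1) and (2), $c(f,\theta)$ is non-decreasing for $\theta\le L-\Delta$ and non-increasing for $\theta\ge L$. Its breakpoints are integers, which proves the first claim.

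The path LP therefore needs only $r\le m+1+\min\{\Delta+1,4m2^m\}$ rows besides non-negativity. In standard form it has $r$ slack columns and at most $2^m+1$ other columns, hence at most $2^r(2^m+2)^r$ bases. The objective value of each basis is an affine function of $D$, and each piece agrees with one of these functions. □

Together with Theorem 3.1, this shows that the worst-case number of pieces is $2^{2^{\Theta(m)}}$.

**Theorem 4.2.** *Every acyclic network has an exact linear model with $O(m(\Delta+1)^2)$ variables and constraints. On acyclic networks, MPC-TRF is solvable in time polynomial in $\Delta$ and the input size.*

*Proof.* Delete all nodes and arcs that lie on no $s$-$t$ path, and let $d(v)$ be the length of a longest $s$-$v$ path. Suppose that an $s$-$t$ path of length $\ell>L-\Delta$ reaches $v$ after $\alpha$ time units. As the graph is acyclic, we may replace this prefix by a longest one. Thus $\ell+d(v)-\alpha\le L$, and so $d(v)-\Delta<\alpha\le d(v)$.

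For each integer $\ell$ with $L-\Delta<\ell\le L$ and $\ell<T$, build an acyclic graph $G_\ell$. Its nodes are the pairs $(v,\alpha)$ with $\alpha$ an integer in $(d(v)-\Delta,d(v)]$. For each $a=(v,v')\in A$, it has an arc from $(v,\alpha)$ to $(v',\alpha+\tau_a)$ whenever both nodes exist. The paths from $(s,0)$ to $(t,\ell)$ in $G_\ell$ correspond to the $s$-$t$ paths of length $\ell$ in $G$. There are at most $\Delta$ such graphs, each with at most $m\Delta$ arcs.

The model has a static $s$-$t$ flow $x$ in $G$ and a static $(s,0)$-$(t,\ell)$ flow $x^\ell$ in each $G_\ell$, subject to
$$\begin{aligned}x_a+\sum_{\ell,\alpha}x^\ell_{a,\alpha}&\le u_a&&\forall a\in A,\\ T|x|-\sum_a\tau_ax_a+\sum_\ell(T-\ell)|x^\ell|&\ge D,\\ \sum_ac_a\tau_ax_a+\sum_{\ell,a,\alpha}c_a\,\omega(\tau_a,\alpha,T-\ell;\theta)\,x^\ell_{a,\alpha}&\le z&&\forall\theta\in\{L-\Delta,\dots,L\}.\end{aligned}$$

Given a temporally repeated flow of value at least $D$, put its paths of length at most $L-\Delta$ into $x$ and the others into the appropriate $x^\ell$. A path of the first kind satisfies $\tau_p\le\theta\le\sigma_p$ at all listed times, so $\omega=\tau_a$ on each of its arcs. The constraints therefore hold with $z=c^{\max}(f)$.

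Conversely, decompose a solution into paths and discard the paths of $x$ with length at least $T$. This does not lower the value. Since $\omega\le\tau_a$, the resulting flow has cost at most $z$ at the listed times. By Lemma 4.1, its peak cost is at most $z$.

The model can be built, solved and decomposed in time polynomial in $\Delta$ and the input size. □

On acyclic networks, the condition $T\ge2L$ of [2] can thus be relaxed by any polynomial additive term. By Theorem 3.5, the size of a linear model must grow at least linearly in $\Delta$ on a family with $m=O(\log\Delta)$. In networks with cycles, a single time unit makes the problem hard.

**Proposition 4.3.** *Deciding whether $\mathrm{OPT}(D)\le1$ is strongly $\mathcal{NP}$-hard on general networks with $\Delta\le1$, unit capacities, unit transit times and costs in $\{0,1\}$.*

*Proof.* We reduce from deciding whether a digraph on $k$ nodes has a Hamiltonian path from $v$ to $v'\ne v$ [6]. We may assume that $v'$ is reachable from $v$. Give all arcs cost 0, and add new nodes $s,t$ with arcs $(s,v)$ and $(v',t)$ of cost 1. All capacities and transit times are 1. Set $T:=2k+1$ and $D:=k$. Since $L\le k+1$, we have $\Delta\le1$.

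A Hamiltonian path used at rate 1 delivers $k$ units. At integer times, its first arc carries one unit for $1\le\theta\le k$, and its last arc carries one unit for $k+1\le\theta\le2k$. Otherwise these arcs are empty. The peak cost is therefore 1.

Without a Hamiltonian path, every $s$-$t$ path has $3\le\tau_p\le k$ and fills both costly arcs at time $k$. A flow of peak cost at most 1 then has total rate at most $\frac12$, and value at most $(T-3)/2<D$. □

**Remark 4.4.** Theorem 4.2 gives a pseudo-polynomial algorithm for acyclic networks, while the proof of strong $\mathcal{NP}$-hardness in [2, Theorem 3.1] uses acyclic networks. That proof has a gap. For three sets of size $k$, its network has only $k^3+1$ paths, so the path LP has polynomial size. Its last step infers from the absence of $k$ suitable disjoint paths that at most $k-1$ units can be sent, which presupposes integral rates. The statement of that theorem is correct, by Proposition 4.3.

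### 4.2 Uniform arc costs

For uniform costs, the restriction to series-parallel graphs in [2] is not needed for polynomial solvability. We may assume that all costs are 1. By (3), path $p$ then contributes at most $y_p\min\{\tau_p,\sigma_p\}$ at any time, with equality at time $T/2$. This gives the formula of [1],
$$c^{\max}(f)=\sum_py_p\min\{\tau_p,\sigma_p\}.\tag{13}$$

**Theorem 4.5.** *For every horizon, a network with uniform costs has an exact linear model with $O(m)$ variables and constraints. On these networks, MPC-TRF is solvable in polynomial time.*

*Proof.* Delete the arcs that enter $s$ or leave $t$. For a static $s$-$t$ flow $x$, write $\operatorname{val}(x):=T|x|-\sum_a\tau_ax_a$. The model has two static $s$-$t$ flows $x,x'$ and a scalar $\eta$, subject to
$$x+x'\le u,\qquad0\le\eta\le\operatorname{val}(x'),\qquad\operatorname{val}(x)+\eta\ge D,\qquad\sum_a\tau_ax_a+\eta\le z.$$

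Given a temporally repeated flow of value at least $D$, put the paths with $\tau_p\le T/2$ into $x$ and the others into $x'$, and set $\eta:=\operatorname{val}(x')$. By (13), the constraints hold with $z=c^{\max}(f)$.

Conversely, decompose $x$ and $x'$ into paths and cycles. Discard all cycles and all paths of length at least $T$. This decreases neither $\operatorname{val}(x)$ nor $\operatorname{val}(x')$, and it does not increase $\sum_a\tau_ax_a$. Scale $x'$ down until $\operatorname{val}(x')=\eta$. The remaining paths form a temporally repeated flow of value at least $D$. In (13), bound the minimum by $\tau_p$ on the paths of $x$ and by $\sigma_p$ on those of $x'$. The peak cost is then at most $\sum_a\tau_ax_a+\eta\le z$. □

The model couples two flows through common capacities. The next result shows that this structure is inherent in the problem.

**Proposition 4.6.** *Directed fractional two-commodity flow feasibility reduces in linear time to the decision version of MPC-TRF with unit costs and $T=3$.*

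*Proof.* Suppose that $d_i\in\mathbb N$ units are to be sent from $s_i$ to $t_i$ for $i=1,2$. Give all arcs transit time 0. Add new nodes $s,t$ and arcs $(s,s_i)$ and $(t_i,t)$ with capacity $d_i$ and transit time $i-1$. Set $D:=3d_1+d_2$.

Let $y_{ij}$ be the total rate of the paths that use $(s,s_i)$ and $(t_j,t)$. Then
$$|f|=\tfrac32(y_{11}+y_{12})+\tfrac32(y_{11}+y_{21})+\tfrac12(y_{21}+y_{22})+\tfrac12(y_{12}+y_{22}).$$
So $|f|\ge D$ holds exactly when all four new arcs are saturated. In that case $y_{12}=y_{21}$, and (13) gives $c^{\max}(f)=y_{12}+y_{21}+y_{22}=d_2+y_{12}$. Hence value $D$ and peak cost at most $d_2$ can be achieved if and only if both commodities can be routed. □

Linear programming reduces to two-commodity flow in polynomial time [9], and in nearly linear time under mild size assumptions [5]. An extension of the successive shortest path method of [2] to all unit-cost networks would therefore also solve general LPs.

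## 5 Conclusion

The peak-cost curve has $2^{2^{\Theta(m)}}$ pieces in the worst case, even on series-parallel networks with almost uniform costs and $T/L$ arbitrarily close to 2. The exponential path LP of [2] therefore cannot be replaced by a compact linear, mixed-binary or quadratic model that is exact for all rational demands. Compact models do exist for uniform costs on all networks, and for acyclic networks with polynomially bounded $\Delta$.

Three questions remain. For linear models on acyclic networks, our bounds leave a gap between linear and quadratic dependence on $\Delta$. Our construction uses 18 exceptional arcs, and we do not know whether one or two suffice. Finally, our lower bounds concern exact models only. The part of the curve that we analyse is extremely close to a conic, so lower bounds for approximate models would need a different construction.
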